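\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[Binary segmentation with heavy-tailed functional data]{Necessary and sufficient conditions for the consistency of binary segmentation with heavy-tailed functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when standard binary segmentation, based on the norm of the CUSUM process, consistently estimates mean changes spaced $n^{1-\omega}$ apart in a Hilbert space valued series whose errors have tail index $q>1$. For linear process errors the critical value of $\omega$ is $\min\{(q-1)/(2q+4),1/6\}$. For independent errors it is $\min\{(q-1)/(2q+2),1/6\}$. We also find the admissible thresholds and the exact worst-case localization rate, with no logarithmic gap, for $q<5/2$ in the first case and for all $q$ in the second. In particular, the theorem of Rice and Zhang, proved for $\omega<1/8$ under an exponential moment, holds under a finite variance and with a faster rate.
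\end{abstract}
\maketitle

\section{Introduction}

Many data sets consist of curves recorded one after another, and are naturally modelled as time series in a Hilbert space; see \citet{bosq}. The mean curve of such a series may shift at unknown times. Methods for one change or an epidemic change were developed by \citet{berkes}, \citet{aston} and \citet{aue}, among others, and \citet{hr} give a general account.

A common way to handle several changes is binary segmentation: split the sample where the CUSUM statistic is largest, and repeat on both parts while the statistic exceeds a threshold. For a fixed number of changes its consistency goes back to \citet{vost}; see also \citet{bai}. Suppose instead that the changes are only known to be of order $n^{1-\omega}$ apart. \citet{venk} proved consistency for independent Gaussian scalars when $\omega<1/8$, and \citet{wyr} obtained the same range for covariance changes in independent sub-Gaussian vectors. \citet{fryz} states the range $\omega<1/4$, to which we return in Remark \ref{rem-fryz}. The closest work to ours is \citet{rz}. They proved consistency in a Hilbert space for $\omega<1/8$, with localization error $n^{5/8+\omega}\log n$, when the errors form an invertible linear process with geometrically decaying coefficients and an exponential moment. The journal version of their paper underlies the procedure of \citet{bbd}.

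Other algorithms can resolve much shorter spacings. See \citet{ck} for heavy-tailed scalar series, and \citet{padilla} and \citet{kdw} for functional data. \citet{cz} study a bootstrap-calibrated variant of binary segmentation. Our subject is the standard, unmodified algorithm, and our negative results concern that algorithm only.

The goal of this paper is to find exactly how the tails and the serial dependence of the errors limit binary segmentation. We improve the theorem of \citet{rz} in three ways.
\begin{enumerate}
\item The errors may have any tail index $q>1$, so their variance may be infinite. The linear filter need only be absolutely summable.
\item A finite variance already gives the range $\omega<1/8$, with more thresholds and a smaller localization error. The range widens to $\omega<1/6$ with $5/2$ moments, and with only two moments if the errors are independent.
\item Our conditions on the spacing, the threshold and the localization error are necessary as well as sufficient. As a consequence, for every $q<5/2$, serial dependence strictly lowers the critical value of $\omega$.
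\end{enumerate}
To our knowledge no such characterization was available for heavy-tailed errors, even for scalar data. The main new tool is an exchange argument (Lemma \ref{lem-swap}). It avoids a union bound over the change points, even though the order in which they are found depends on the data.

Section \ref{sec-main} contains the model and the two main theorems. Sufficiency is proved in Section \ref{sec-upper} and necessity in Section \ref{sec-lower}.

\section{Problem Statement and Main Results}\label{sec-main}

Let $\mathcal H$ be a real separable Hilbert space. We observe
\[
X_i=\theta_i+\varepsilon_i\in\mathcal H,\quad 1\le i\le n,\qquad \theta_i=\mu_j\ \text{ for } v_j<i\le v_{j+1},
\]
where $0=v_0<v_1<\dots<v_m<v_{m+1}=n$. The number $m$, the change points $v_j$ and the means $\mu_j$ are deterministic and may depend on $n$. With $S_k=X_1+\dots+X_k$, the CUSUM process of an interval $(l,u)$ is
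\[
\mathcal S_{l,u}^k=\sqrt{\frac{u-l}{(k-l)(u-k)}}\Bigl[S_k-S_l-\frac{k-l}{u-l}(S_u-S_l)\Bigr],\qquad l<k<u.
\]
The \emph{split} of $(l,u)$ is the smallest maximizer of $\|\mathcal S_{l,u}^k\|$. For a threshold $\xi>0$, the procedure BINSEG$(l,u,\xi)$ is as follows.
\begin{enumerate}
\item If $u-l\le1$, stop. Otherwise let $\hat k$ be the split of $(l,u)$.
\item If $\|\mathcal S_{l,u}^{\hat k}\|\le\xi$, stop.
\item Otherwise record $\hat k$, and run BINSEG$(l,\hat k,\xi)$ and BINSEG$(\hat k,u,\xi)$.
\end{enumerate}
Let $\hat v_1<\dots<\hat v_{\hat m}$ be the points recorded by BINSEG$(0,n,\xi_n)$. For a sequence $f_n$, put
\[
\mathcal B_n=\bigl\{\hat m=m,\ |\hat v_j-v_j|\le f_n\text{ for all }1\le j\le m\bigr\}.
\]

\begin{assumption}\label{a-err}
We have $\varepsilon_i=\sum_{j\ge0}\Psi_j(w_{i-j})$, where the $w_i$ are independent, identically distributed and centered in $\mathcal H$, and the $\Psi_j$ are linear operators whose operator norms are summable. One of the following holds.
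\begin{itemize}
\item[$(L_q)$] $1<q<5/2$ and $\sup_{t>0}t^q\Pr(\|w_0\|>t)<\infty$.
\item[$(I_q)$] $1<q\le2$ and $\varepsilon_i=w_i$. If $q<2$ the same tail bound holds, and if $q=2$ then $\Ex\|w_0\|^2<\infty$.
\end{itemize}
\end{assumption}

The tail bound holds whenever $\Ex\|w_0\|^q<\infty$. Lighter tails are discussed in Remark \ref{rem-light}.

\begin{assumption}\label{a-jump}
There are constants $0<\Delta\le B$ with $\Delta\le\|\mu_j-\mu_{j-1}\|\le B$ for $1\le j\le m$.
\end{assumption}

\begin{assumption}\label{a-dist}
$\min_{0\le j\le m}(v_{j+1}-v_j)\ge\delta_n=\lceil c_1n^{1-\omega}\rceil$, where $c_1>0$ and $0\le\omega<1$.
\end{assumption}

Only the jumps are required to be bounded, not the means. Define
\[
\rho=\begin{cases}3/(q-1)&\text{under }(L_q),\\ 2/(q-1)&\text{under }(I_q),\end{cases}
\qquad
\omega^*=\frac1{2\rho+2},
\qquad
z_n=\begin{cases}n^{1/q-(1-\omega)/2}&\text{if }q<2,\\ n^{\omega/2}\log n&\text{if }q\ge2.\end{cases}
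\]

\begin{theorem}\label{thm-upper}
Suppose that Assumptions \ref{a-err}--\ref{a-dist} hold with $\omega<\omega^*$. If
\begin{equation}\label{eq-cond}
\frac{\xi_n}{n^{\rho\omega}+z_n}\to\infty,\qquad \frac{f_n}{n^{(\rho+2)\omega}}\to\infty,
\end{equation}
and $\xi_n\le\Delta\delta_n/(400\sqrt n)$, then $\Pr(\mathcal B_n)\to1$.
\end{theorem}

Such thresholds exist for every $\omega<\omega^*$, because then $n^{\rho\omega}+z_n=o(n^{1/2-\omega})$. The next theorem is a converse, up to the constant in the upper bound on $\xi_n$.

\begin{theorem}\label{thm-lower}
Let $\mathcal H$ be infinite dimensional, $\Delta=1/2$ and $B=2$. For each case $(L_q)$ or $(I_q)$ of Assumption \ref{a-err} there is an error sequence of that type, not depending on $n$, with the following property. Let $0<\omega<1$ and $f_n\le\delta_n/4$. If $\Pr(\mathcal B_n)\to1$ for every sequence of means satisfying Assumptions \ref{a-jump} and \ref{a-dist}, then $\omega<\omega^*$, both limits in \eqref{eq-cond} hold, and $\xi_n\le3\delta_n/\sqrt n$ for all large $n$.
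\end{theorem}

Infinite dimension is used only for $(I_q)$ with $q<2$; the other examples are scalar. For $\omega>0$ the two theorems give the following exact orders.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Errors & Consistency possible iff & Threshold must dominate & Localization rate\\
\midrule
$(L_q)$ & $\omega<(q-1)/(2q+4)$ & $n^{3\omega/(q-1)}+z_n$ & $n^{(2q+1)\omega/(q-1)}$\\
$(I_q)$ & $\omega<(q-1)/(2q+2)$ & $n^{2\omega/(q-1)}+z_n$ & $n^{2q\omega/(q-1)}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The assumptions of \citet{rz} imply $(L_2)$, for which $\rho=3$ and $\omega^*=1/8$. Hence Theorem \ref{thm-upper} contains their theorem, without the exponential moment, the invertibility or the geometric decay. Their lower limit $n^{3/8+e}$, $e>0$, for the threshold is replaced by $n^{3\omega}+z_n$, and their error $n^{5/8+\omega}\log n$ by $O_P(n^{5\omega})$. Under a finite variance alone the value $1/8$ cannot be increased, even for invertible moving averages of order two; see Remark \ref{rem-inv}.
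\end{remark}

\begin{remark}\label{rem-light}
If $\Ex\|w_0\|^{5/2}<\infty$, we may let $q\uparrow5/2$ in $(L_q)$. This gives $\Pr(\mathcal B_n)\to1$ for all $\omega<1/6$, with $f_n=n^{4\omega+e}$ and $n^{2\omega+e}\le\xi_n\le\Delta\delta_n/(400\sqrt n)$, for any $e>0$. For independent errors with finite variance the range is again $\omega<1/6$, and the error is $O_P(n^{4\omega})$. The example for $(I_2)$ in Theorem \ref{thm-lower} is Gaussian, so further moments do not help. Thus the tail index needed for the Gaussian range is exactly $5/2$ for linear processes and exactly $2$ for independent errors.
\end{remark}

\begin{remark}\label{rem-fryz}
For independent Gaussian scalars and jumps of constant order, Theorem 3.1 of \citet{fryz} states consistency for $\omega<1/4$ with error $O(n^{2\omega}\log n)$. Our Gaussian example has bounded scalar means and four change points. It shows that this statement cannot hold as written when $\omega>0$.
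\end{remark}

The exponents can be understood informally as follows. Let $K=n/\delta_n$. Near a change point, the drift that pulls the split towards it can be as weak as $K^{-2}$ per observation. An outlier of size $y$ within distance $K^2y$ can then capture the split. It ends up at the edge of a new interval, where the CUSUM gives it full weight, so the threshold must exceed $y$. Around $K$ change points there are about $K^3y^{1-q}$ such outliers, which gives $\rho=3/(q-1)$. However, only a few splits can have so weak a drift, and independent outliers cannot steer those splits towards themselves. This removes one factor of $K$ and gives $\rho=2/(q-1)$.

\section{Proof of Theorem \ref{thm-upper}}\label{sec-upper}

Write $\delta=\delta_n$ and $K=n/\delta$, so that $m+1\le K\asymp n^\omega$. Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. Define $E_k$ for $k\in\mathbb Z$ by $E_0=0$ and $E_k-E_{k-1}=\varepsilon_k$. Put $\osc(a,b)=\max_{a\le i,k\le b}\|E_k-E_i\|$ and
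\[
N=\max_{0\le k\le n}\|E_k\|,\qquad
Z=\max_{0\le j\le m+1}\ \max_{0\le k\le n,\,k\ne v_j}\frac{\|E_k-E_{v_j}\|}{\sqrt{|k-v_j|}}.
\]
Let $b_n=n^{1/q}$ if $q<2$ and $b_n=\sqrt n\log n$ if $q\ge2$. Then $z_n\asymp b_n/\sqrt\delta$. We always have $\rho\ge2$ and $\omega^*\le1/6$, and for $q<2$ we have $\omega^*\le(q-1)/(2q+2)<(q-1)/(3q)$. Hence, for some $e>0$,
\begin{equation}\label{eq-slack}
K^3b_n/n=O(n^{-e})\qquad\text{if $\omega<\omega^*$, or if $\omega=\omega^*$ and $q<2$.}
\end{equation}
Given an interval $(l,u)$ and a sequence $V_k$, write
\[
\bar V_k=V_k-V_l-\frac{k-l}{u-l}(V_u-V_l),\qquad g(k)=\sqrt{\frac{(k-l)(u-k)}{u-l}}.
\]
Then $\mathcal S_{l,u}^k=\bar S_k/g(k)$, and the triangle inequality gives
\begin{equation}\label{eq-noise}
\frac{\|\bar E_k\|}{g(k)}\le\frac{\|E_k-E_l\|}{\sqrt{k-l}}+\frac{\|E_u-E_k\|}{\sqrt{u-k}}.
\end{equation}

We start with a bound of Fuk--Nagaev type, obtained by the usual truncation.

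\begin{lemma}\label{lem-tail}
Let $a$ and $x\ge1$ be integers and let $t>0$. If $q<2$, or if $(I_2)$ holds, then
\begin{equation}\label{eq-tail1}
\Pr(\osc(a,a+x)>t)\le Cxt^{-q}.
\end{equation}
If $q\ge2$, then for every integer $s\ge2$,
\begin{equation}\label{eq-tail2}
\Pr(\osc(a,a+x)>t)\le C_s\bigl[xt^{-q}+\{xt^{-2}\log(2+t)\}^s\bigr].
\end{equation}
In all cases $N=O_P(b_n)$ and $Z=O_P(z_n)$.
\end{lemma}

\begin{proof}
We use Rosenthal's inequality in Hilbert space \citep[Theorem 4.1]{pinelis}: for independent centered $Y_i\in\mathcal H$ and $s\ge1$,
\[
\Ex\max_{k\le x}\Bigl\|\sum_{i\le k}Y_i\Bigr\|^{2s}\le C_s\Bigl[\sum_{i\le x}\Ex\|Y_i\|^{2s}+\Bigl(\sum_{i\le x}\Ex\|Y_i\|^2\Bigr)^s\Bigr].
\]
By stationarity take $a=0$. Write $w_i=w_i'+w_i''$, where $w_i'$ is $w_i\ind\{\|w_i\|\le t\}$ minus its mean, and decompose $E_k=E_k'+E_k''$ accordingly. For $s\ge2$ the tail bound gives $\Ex\|w_0'\|^{2s}\le C_st^{2s-q}$ and $\Ex\|w_0''\|\le Ct^{1-q}$. Put $\sigma_t^2=\Ex\|w_0'\|^2$. Since $E_k'=\sum_j\Psi_j(\sum_{i=1}^kw'_{i-j})$, Minkowski's and Rosenthal's inequalities give
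\[
\Ex\max_{0\le k\le x}\|E_k'\|^{2s}\le C_s[xt^{2s-q}+(x\sigma_t^2)^s].
\]
Also $\Ex\max_{0\le k\le x}\|E_k''\|\le Cxt^{1-q}$. By Markov's inequality,
\[
\Pr(\osc(0,x)>t)\le C_s[xt^{-q}+(x\sigma_t^2/t^2)^s].
\]
If $q\ge2$ then $\sigma_t^2\le C\log(2+t)$, which gives \eqref{eq-tail2}. In the cases covered by \eqref{eq-tail1} we have $\sigma_t^2\le Ct^{2-q}$. This gives \eqref{eq-tail1} when $xt^{-q}\le1$, and otherwise \eqref{eq-tail1} is trivial.

Taking $x=n$ shows that $N=O_P(b_n)$. Put $z=b_n/\sqrt\delta$. The terms of $Z$ with $|k-v_j|>\delta$ are at most $2N/\sqrt\delta=O_P(z)$. If another term exceeds $Az$, then $\osc(v_j-x,v_j+x)>Az\sqrt{x/2}$ for some $j$ and some power of two $x\le2\delta$. For $q<2$ this has probability at most $CK\delta^{1-q/2}(Az)^{-q}=CA^{-q}$. For $q\ge2$ and $A=1$, \eqref{eq-tail2} with $s=2$ bounds the probability by $CKz^{-2}\log n=C/\log n$.
\end{proof}

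The next lemma takes the place of Lemma 2.6 of \citet{venk}, from which the drift $K^{-2}$ originates; see also \citet{cf}. Projection onto the maximizing direction is also used by \citet{wyr}.

\begin{lemma}\label{lem-three}
Let $\hat k$ be the split of $(l,u)$ and $T=\|\mathcal S_{l,u}^{\hat k}\|$. If $l\le a<\hat k<b\le u$ and $\theta_i$ is constant on $(a,b]$, then
\[
\Bigl\|\frac{E_{\hat k}-E_a}{\hat k-a}-\frac{E_b-E_{\hat k}}{b-\hat k}\Bigr\|\ge\frac{T(b-a)}{8\max_{[a,b]}g^3}.
\]
\end{lemma}

\begin{proof}
We may assume $T>0$. Let $\psi=\bar S_{\hat k}/\|\bar S_{\hat k}\|$ and $s(k)=\langle\bar S_k,\psi\rangle$. Then $s(k)\le Tg(k)$ for $l\le k\le u$, with equality at $\hat k$. Direct differentiation gives $g''=-1/(4g^3)$. Therefore, for some $t\in(a,b)$,
\[
\frac{s(\hat k)-s(a)}{\hat k-a}-\frac{s(b)-s(\hat k)}{b-\hat k}
\ge T\Bigl[\frac{g(\hat k)-g(a)}{\hat k-a}-\frac{g(b)-g(\hat k)}{b-\hat k}\Bigr]
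=\frac{T(b-a)}{8g(t)^3}.
\]
On $[a,b]$ the sequence $\bar S_k-E_k$ is affine. So the left side is the inner product of $\psi$ with the vector in the statement.
\end{proof}

We now assign to each change point a random weight that measures how weak its drift can be. Let $d=\lfloor\delta/10\rfloor\ge\delta/20$ and $I_j=[v_j-d,v_j+d]$ for $1\le j\le m$. These windows are disjoint. The \emph{complete tree} is obtained by splitting $(0,n)$ repeatedly, with no threshold, until all intervals have length one. Every interval visited by BINSEG is a node of this tree.

The nodes $(l,u)$ that contain $I_j$ in their interior form a chain starting at the root. The last of them, $(l_j,u_j)$, is the only one whose split lies in $I_j$. Call that split $k_j$, and put
\[
\lambda_j=\min(v_j-l_j,u_j-v_j),\qquad r_j=\max(1,\lambda_j/\delta)^2\in[1,K^2].
\]
These quantities are defined for every sample and do not depend on the threshold.

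\begin{lemma}\label{lem-count}
For every sample and every $r\ge1$, $\#\{j:r_j\ge r\}\le2K/\sqrt r$.
\end{lemma}

\begin{proof}
For $r=1$ use $m\le K$. Let $r>1$ and $s=\delta\sqrt r/2$. If $r_j\ge r$, both children of $(l_j,u_j)$ have length at least $\lambda_j-d\ge s$. Different $j$ give different nodes, since $k_j\in I_j$. The nodes of length at least $s$ form a subtree whose leaves are disjoint intervals, so it has at most $n/s$ leaves. It therefore has at most $n/s=2K/\sqrt r$ nodes with two children.
\end{proof}

Let $c_0=10^{-7}\min(1,\Delta)$, and for $y>0$ define the event
\[
\mathcal A(y)=\Bigl\{\|E_k-E_{v_j}\|\le c_0\max\bigl(y,|k-v_j|/r_j\bigr)\text{ for all }1\le j\le m,\ k\in I_j\Bigr\}.
\]

\begin{lemma}\label{lem-det}
Let $y\ge K^2$ and $2K^2y\le d$. Suppose that $\mathcal A(y)$ occurs, that $N\le c_0\delta/K^2$, and that
\[
(6+2B)(y+Z)\le\xi\le\Delta\delta/(400\sqrt n).
\]
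Then BINSEG$(0,n,\xi)$ gives $\hat m=m$ and $|\hat v_j-v_j|\le r_jy\le K^2y$ for all $j$.
\end{lemma}

\begin{proof}
Put $h_j=r_jy\le d/2$ for $1\le j\le m$, and $h_0=h_{m+1}=0$. Say that a node $(l,u)$ has \emph{type} $(\alpha,\beta)$, where $\alpha<\beta$, if $|l-v_\alpha|\le h_\alpha$ and $|u-v_\beta|\le h_\beta$. We show that BINSEG stops at such a node if $\beta=\alpha+1$, and otherwise records a point within $h_j$ of some $v_j$ with $\alpha<j<\beta$. The children then have types $(\alpha,j)$ and $(j,\beta)$. Since the root has type $(0,m+1)$, the lemma follows by induction.

\emph{Step 1: the noise and the end pieces.} If $0<k-l\le h_\alpha$, then $k,l\in I_\alpha$, and $\mathcal A(y)$ gives $\|E_k-E_l\|\le3y$. If $k-l>h_\alpha$, then $|k-v_\alpha|\le2(k-l)$ and $|l-v_\alpha|\le k-l$, so $\|E_k-E_l\|\le3Z\sqrt{k-l}$. The same holds at $u$. By \eqref{eq-noise}, $\|\bar E_k\|/g(k)\le6(y+Z)$.

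Replace $\theta_i$ by $\mu_\alpha$ for $l<i\le v_\alpha$, and by $\mu_{\beta-1}$ for $v_\beta<i\le u$. Let $M_k$ be the partial sums of the modified means, and $\Theta_k=\bar M_k/g(k)$. At most $2K^2y\le2y^2$ terms have changed, each by at most $B$. The coefficients of a CUSUM have Euclidean norm one, so the CUSUM has changed by at most $2By$. Thus
\begin{equation}\label{eq-approx}
\|\mathcal S_{l,u}^k-\Theta_k\|\le\xi,\qquad l<k<u.
\end{equation}
If $\beta=\alpha+1$, then $\Theta_k=0$ for all $k$ and BINSEG stops. From now on let $\beta\ge\alpha+2$.

\emph{Step 2: the split is recorded and is far from $l$ and $u$.} Let $\Theta=\max_k\|\Theta_k\|$. Take any $j$ with $\alpha<j<\beta$, and put $\lambda=\min(v_j-l,u-v_j)\ge9d$. We have
\[
\bar M_{v_j+d}-2\bar M_{v_j}+\bar M_{v_j-d}=d(\mu_j-\mu_{j-1}),
\]
so one of these three values of $\bar M$ has norm at least $\Delta d/4$. On $[v_j-2d,v_j+2d]$ we have $g^2\le\lambda+2d\le2\lambda\le n$. Hence
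\begin{equation}\label{eq-signal}
\Theta\ge\frac{\Delta d}{4\sqrt{2\lambda}}\ge\frac{\Delta d}{4\sqrt n}\ge5\xi.
\end{equation}
Let $\hat k$ and $T$ be as in Lemma \ref{lem-three}. By \eqref{eq-approx}, $T\ge4\Theta/5>\xi$, so $\hat k$ is recorded, and $\|\Theta_{\hat k}\|\ge3\Theta/5$.

For $l<k\le v_{\alpha+1}$, $\|\Theta_k\|$ is proportional to $\sqrt{(k-l)/(u-k)}$. As $v_{\alpha+1}-l\ge9d$, it follows that $\|\Theta_k\|\le\Theta/\sqrt3<3\Theta/5$ for $k\le l+3d$. The same argument applies at $u$, so $l+3d<\hat k<u-3d$.

\emph{Step 3: the split lies in a window.} Suppose that $\hat k$ is in no $I_j$. Apply Lemma \ref{lem-three} with $a=\hat k-d$ and $b=\hat k+d$. Since $g\le\sqrt n/2$, we get $4N/d\ge2Td/n^{3/2}$. With $T\ge\Delta d/(5\sqrt n)$ this yields
\[
N\ge\frac{\Delta d^3}{10n^2}\ge\frac{\Delta\delta}{80000K^2},
\]
contrary to our hypothesis. So $\hat k\in I_j$ for some $j$, and $\alpha<j<\beta$ by Step 2. Consequently $(l,u)=(l_j,u_j)$, and \eqref{eq-signal} holds with $\lambda=\lambda_j$.

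\emph{Step 4: localization.} Suppose that $x=\hat k-v_j>0$; the case $x<0$ is symmetric. Apply Lemma \ref{lem-three} with $a=v_j$ and $b=\hat k+d$. Using $T\ge\Delta d/(5\sqrt{2\lambda_j})$, $\lambda_j^2\le r_j\delta^2$ and $r_j\le K^2$, we obtain
\[
\frac{\|E_{\hat k}-E_{v_j}\|}{x}\ge\frac{\Delta d^2}{160\lambda_j^2}-\frac{2N}d
\ge\Bigl(\frac\Delta{64000}-40c_0\Bigr)\frac1{r_j}>\frac{c_0}{r_j}.
\]
On $\mathcal A(y)$ this forces $x<r_jy$.
\end{proof}

It remains to bound the probability of $\mathcal A(y)$. The difficulty is that $r_j$ depends on the errors near $v_j$. For independent errors we show that a large fluctuation can be moved away from the split without decreasing $r_j$. Rearranging increments is a classical device in fluctuation theory \citep{spitzer}; here it is applied to the segmentation tree.

\begin{lemma}\label{lem-swap}
Let the $\varepsilon_i$ be independent and identically distributed. Let $r\ge1$, $t>0$, let $x$ be an integer with $1\le x\le d/3$, and put $\kappa=\Pr(\osc(0,2x)>t)$. Then
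\[
\sum_{j=1}^m\Pr\bigl(r_j\ge r,\ \osc(v_j-x,v_j+x)>4t\bigr)\le\frac{CK}{\sqrt r}\Bigl(\kappa+\frac{x\log n}\delta\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $j$. Let $L=\lfloor(d-x)/(2x)\rfloor\ge d/(6x)$ and $a_i=v_j-x+2ix$. The blocks $[a_i,a_{i+1}]$, $|i|\le L$, lie in $I_j$. Let $\tau_i$ be the least $s\in\{1,\dots,2x\}$ with $\|E_{a_i+s}-E_{a_i}\|>t$. Let $\tau_i'$ be the least such $s$ with $\|E_{a_{i+1}}-E_{a_{i+1}-s}\|>t$. Each is $\infty$ if there is no such $s$.

If $\osc(a_0,a_1)>4t$, then
\begin{equation}\label{eq-side}
a_0+\tau_0\le k_j\qquad\text{or}\qquad a_1-\tau_0'\ge k_j.
\end{equation}
Indeed, suppose not, and let $k^\circ$ be the point of $[a_0,a_1]$ nearest to $k_j$. Then $E$ stays within $t$ of $E_{a_0}$ on $[a_0,k^\circ]$, and within $t$ of $E_{a_1}$ on $[k^\circ,a_1]$. So it stays within $2t$ of $E_{k^\circ}$ on the whole block, a contradiction.

Fix $i\in\{-L,\dots,-1\}$ and $s\in\{1,\dots,2x\}$. Exchange the two strings
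\[
(\varepsilon_{a_0+1},\dots,\varepsilon_{a_0+s})\qquad\text{and}\qquad(\varepsilon_{a_i+1},\dots,\varepsilon_{a_i+s}),
\]
leaving the means in place. This fixed permutation preserves the law of the sample. It changes $S_k$ only for $a_i<k<a_0+s$.

We claim that on $\{a_0+s\le k_j\}$ the exchange does not decrease $r_j$. Consider a node of the original chain leading to $(l_j,u_j)$. Its endpoints are outside $I_j$, so its CUSUM is unchanged at all points outside $I_j$ and at $k_j$. In particular the CUSUM is unchanged at the old split of the node. The new split is therefore either the old one or a point of $I_j$. By induction from the root, the new chain is an initial part of the old chain. Its last node contains $(l_j,u_j)$, which proves the claim.

If $\tau_0=s$ before the exchange, then $\tau_i=s$ after it. Hence
\[
\Pr(\tau_0=s,\ a_0+s\le k_j,\ r_j\ge r)\le\Pr(\tau_i=s,\ r_j\ge r).
\]
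Summing over $s$ and averaging over $i$ gives
\[
\Pr(a_0+\tau_0\le k_j,\ r_j\ge r)\le\frac1L\sum_{i=-L}^{-1}\Pr\bigl(\osc(a_i,a_{i+1})>t,\ r_j\ge r\bigr).
\]
The second alternative in \eqref{eq-side} is treated in the same way, by exchanging the last $s$ errors of block $0$ and block $i\in\{1,\dots,L\}$.

Let $Y_j$ be the number of $i$ with $1\le|i|\le L$ and $\osc(a_i,a_{i+1})>t$. By Lemma \ref{lem-count}, the sum in the statement is at most
\[
\frac1L\Ex\sum_jY_j\ind\{r_j\ge r\}\le\frac{2K}{L\sqrt r}\Ex\max_jY_j.
\]
Each $Y_j$ is binomial with parameters $2L$ and $\kappa$. Jensen's inequality gives $\Ex\max_jY_j\le\log\sum_j\Ex\exp(Y_j)\le\log n+4L\kappa$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem-event}
If $\omega<\omega^*$ and $y/K^\rho\to\infty$, then $\Pr(\mathcal A(y))\to1$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal A(y)$ fails at $(j,k)$. Let $t$ be the least element of $\{y,2y,4y,\dots\}$ with $t\ge|k-v_j|/r_j$. Then
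\begin{equation}\label{eq-fail}
|k-v_j|\le r_jt,\qquad\|E_k-E_{v_j}\|>c_0t/2.
\end{equation}
Sums over $t$ below run through this geometric sequence.

\emph{Case $(L_q)$.} By \eqref{eq-fail}, $\osc(v_j-x,v_j+x)>c_0t/2$ with $x=\lceil K^2t\rceil$. We use Lemma \ref{lem-tail} and a union bound over $j$ and $t$. The terms $xt^{-q}$ contribute at most $CK^3y^{1-q}$, which tends to zero because $\rho(q-1)=3$. For $q\ge2$ there is also the second term of \eqref{eq-tail2}. As $\rho>2$, we can choose $\gamma\in(2/\rho,1)$ and then $s\ge2$ with $s(\rho\gamma-2)\ge1$. That term contributes at most
\[
CK\sum_t(K^2t^{-\gamma})^s\le CK^{1-s(\rho\gamma-2)}(K^\rho/y)^{s\gamma}\to0.
\]

\emph{Case $(I_q)$.} With probability tending to one, $N\le b_n\log n$. Then \eqref{eq-fail} forces $t\le t_n:=4b_n\log n/c_0$. Let $r\in[1,K^2]$ be the power of two with $r\le r_j<2r$, and let $x=\lceil2rt\rceil$. Then $r_j\ge r$ and $\osc(v_j-x,v_j+x)>c_0t/2$. By \eqref{eq-slack}, $x\le3K^2t_n=o(\delta)$. So Lemma \ref{lem-swap} applies with $c_0t/8$ in place of $t$, and $\kappa\le Crt^{1-q}$ by \eqref{eq-tail1}. The total probability of these events is at most
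\[
C\sum_r\sum_{t\le t_n}K\sqrt r\Bigl(t^{1-q}+\frac{t\log n}\delta\Bigr)\le CK^2y^{1-q}+\frac{CK^3b_n\log^2n}n.
\]
The first term tends to zero because $\rho(q-1)=2$, and the second by \eqref{eq-slack}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Let $A_n=\min(\xi_n/K^\rho,f_n/K^{\rho+2})$, which tends to infinity, and put $y=\sqrt{A_n}K^\rho$. Then $y=o(\xi_n)$, and for large $n$ we have $y\ge K^2$ and $K^2y\le f_n$. Also $K^2y=o(K^2\delta/\sqrt n)=o(\delta)$. Lemma \ref{lem-tail} and \eqref{eq-slack} give $Z=o_P(\xi_n)$ and $N=o_P(\delta/K^2)$. Together with Lemma \ref{lem-event}, this shows that the hypotheses of Lemma \ref{lem-det} hold with probability tending to one. They imply $\mathcal B_n$.
\end{proof}

\section{Proof of Theorem \ref{thm-lower}}\label{sec-lower}

Until the final paragraph of the proof we assume $0<\omega\le\omega^*$. Then $K\to\infty$, and $K^{\rho+2}=o(\delta)$ because $\rho+3<2\rho+2$. Let $\phi_1,\phi_2,\dots$ be orthonormal. We use three error sequences.
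\begin{itemize}
\item[(a)] For $(L_q)$: $\varepsilon_i=(\eta_i-\eta_{i-1})\phi_1$, where the $\eta_i$ are independent and symmetric with $\Pr(|\eta_i|>t)=t^{-q}$ for $t\ge1$.
\item[(b)] For $(I_2)$: $\varepsilon_i=\eta_i\phi_1$, where the $\eta_i$ are independent and standard normal.
\item[(c)] For $(I_q)$ with $q<2$: the $\varepsilon_i$ are independent, and take each of the values $\pm2^\ell\phi_\ell$, $\ell\ge1$, with probability $(2^q-1)2^{-\ell q}/2$.
\end{itemize}
Each satisfies the corresponding case of Assumption \ref{a-err}.

Call a threshold $\xi$ \emph{successful} for a sample if it gives $\hat m=m$ and $\max_j|\hat v_j-v_j|\le\delta/4$. In that case every interval $(l,u)$ at which BINSEG stops has length at least $\delta/2$, and $\|\bar S_k\|\le\xi g(k)$ on it. Second differences of $S$ and $\bar S$ agree. So for $l\le k-s<k+s\le u$,
\begin{equation}\label{eq-leaf}
\|S_{k+s}-2S_k+S_{k-s}\|\le
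\begin{cases}2\xi\sqrt{u-l}&\text{always},\\ 4\xi\sqrt s&\text{if $k-s=l$ or $k+s=u$}.\end{cases}
\end{equation}

We next construct means whose CUSUM is nearly flat. Let $G(k)=2\delta\sqrt{k(n-k)}/n$. On $[n/4,3n/4]$,
\[
0.86\,\delta\le G\le\delta,\qquad|G'|\le2/K,\qquad0<-G''\le7\delta/n^2.
\]
A \emph{tooth} with integer peak $p$ is a continuous piecewise linear function with knots $p-\delta$, $p$, $p+\delta$, $p+2\delta$, all in $[n/4,3n/4]$. It vanishes outside $(p-\delta,p+2\delta)$, equals $G(p)$ at $p$, and has slope $G'(p+\delta)-K^{-2}$ on $[p,p+\delta]$.

In examples (b) and (c), let $M$ be one tooth. In example (a), let $M$ be the sum of at least $K/7$ teeth with consecutive peaks $3\delta$ apart. Set
\[
\theta_i=(M(i)-M(i-1))\phi,
\]
where $\phi=\phi_1$ in (a) and (b), and $\phi$ is one of the $\phi_\ell$, chosen below, in (c). The three slopes of a tooth lie in $[0.8,1]$, $[-3/K,3/K]$ and $[-1,-0.8]$. So Assumptions \ref{a-jump} and \ref{a-dist} hold for large $n$, with $\Delta=1/2$ and $B=2$.

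Put $D=G-M$. On each tooth $D(p)=0$, and
\begin{equation}\label{eq-D}
\begin{gathered}
D'\le-\tfrac12\ \text{ on }(p-\delta,p),\qquad D'\ge\tfrac12\ \text{ on }(p+\delta,p+2\delta),\\
K^{-2}\le D'\le8K^{-2}\ \text{ on }(p,p+\delta).
\end{gathered}
\end{equation}
In particular $D(k)\ge|k-p|/K^2$ on the tooth, and $0\le M\le G$ everywhere.

From now on bars refer to the interval $(0,n)$, and $\hat k$ is its split. It maximizes
\[
F(k)=\frac{\|M(k)\phi+\bar E_k\|}{G(k)}=\frac{\sqrt n}{2\delta}\|\mathcal S_{0,n}^k\|.
\]
Let $\mathcal P=\{k\in\mathbb Z:M(k)\ge\delta/2\}$ and $U_k=\langle E_k,\phi\rangle$.

\begin{lemma}\label{lem-compare}
With probability tending to one, $N\le\delta/8$, $\hat k\in\mathcal P$, $\|\mathcal S_{0,n}^{\hat k}\|\le3\delta/\sqrt n$, and for all $k,i\in\mathcal P$,
\begin{equation}\label{eq-compare}
G(k)\{F(k)-F(i)\}=U_k-U_i-D(k)+D(i)+R_1+R_2,
\end{equation}
where
\[
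|R_1|\le C\frac{N+D(i)}n|k-i|,\qquad|R_2|\le C\frac N\delta\bigl(|k-i|+\|E_k-E_i\|\bigr).
\]
In examples {\rm(a)} and {\rm(b)}, $R_2=0$.
\end{lemma}

\begin{proof}
We have $K^{3/2}b_n/n\to0$, by \eqref{eq-slack} if $q<2$ and by $\omega\le1/6$ otherwise. By Lemma \ref{lem-tail} and \eqref{eq-noise}, $N=o_P(\delta)$ and
\[
\max_k|F(k)-M(k)/G(k)|\le Z\sqrt n/\delta=O_P(K^{3/2}b_n/n)=o_P(1).
\]
The maximum of $M/G$ is $1$, and $M/G<0.6$ outside $\mathcal P$. This proves the first three assertions.

The left side of \eqref{eq-compare} equals $\|\bar S_k\|-\|\bar S_i\|-F(i)\{G(k)-G(i)\}$. So \eqref{eq-compare} holds with
\begin{align*}
R_1&=-(k-i)U_n/n-\{F(i)-1\}\{G(k)-G(i)\},\\
R_2&=\|\bar S_k\|-\|\bar S_i\|-\langle\bar S_k-\bar S_i,\phi\rangle.
\end{align*}
The bound on $R_1$ follows from $|F(i)-1|\le(2N+D(i))/G(i)$ and $|G'|\le2/K$. Both $\bar S_k$ and $\bar S_i$ lie in the convex set $\{s\phi+w:s\ge\delta/2,\ \|w\|\le2N\}$. On this set the gradient $x/\|x\|$ of the norm is within $8N/\delta$ of $\phi$, which gives the bound on $R_2$. In (a) and (b) both vectors are positive multiples of $\phi$, so $R_2=0$.
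\end{proof}

\begin{lemma}\label{lem-bad}
Fix $A\ge1$. In each example, with a suitable choice of $\phi$ in {\rm(c)}, the following event has probability bounded away from zero for large $n$: $\hat k$ is at distance at least $AK^{\rho+2}$ from every change point, and no threshold $\xi\le AK^\rho$ is successful.
\end{lemma}

\begin{proof}
Constants may depend on $A$. We freely intersect with events whose probability tends to one, including that of Lemma \ref{lem-compare}. If $\xi$ is successful, then $\hat k$ is recorded, so it is an endpoint of two intervals at which BINSEG stops. By \eqref{eq-leaf} with $s=1$,
\begin{equation}\label{eq-edge}
\|X_{\hat k}-X_{\hat k-1}\|\le4\xi.
\end{equation}

\emph{Example (a).} Let $y=AK^\rho$ and $h=K^2y=o(\delta)$. For $k\in\mathcal P$,
\begin{equation}\label{eq-ma}
F(k)=1+\frac{\eta_k-D(k)+\zeta_k}{G(k)},\qquad\max_k|\zeta_k|\le y,
\end{equation}
with probability tending to one; here $\zeta_k=-(1-k/n)\eta_0-(k/n)\eta_n$. Let $Q$ be the set of integers in $\bigcup_p(p+h,p+2h]$, the union being over all peaks. For $i\in Q$, let $\Omega_i$ be the event that $\eta_i>60y$ and $|\eta_k|\le y+D(k)$ for all $k\in\mathcal P\setminus\{i\}$. Since $D\le16y$ on each $[p,p+2h]$, these events are disjoint. Moreover
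\[
\sum_{k\in\mathcal P}(y+D(k))^{-q}\le K\sum_{s\in\mathbb Z}(y+|s|/K^2)^{-q}\le CK^3y^{1-q}\le C,
\]
and each term is at most $1/2$. By independence $\Pr(\Omega_i)\ge cy^{-q}$. Therefore
\[
\Pr\Bigl(\bigcup_{i\in Q}\Omega_i\Bigr)\ge cKhy^{-q}=cA^{1-q}.
\]
On $\Omega_i$, \eqref{eq-ma} gives $F(i)\ge1+43y/\delta$, while $F(k)\le1+3y/\delta$ for the other $k\in\mathcal P$. So $\hat k=i$, which is at distance at least $h$ from every change point. Finally,
\[
\|X_i-X_{i-1}\|=|\eta_i-2\eta_{i-1}+\eta_{i-2}|\ge60y-3\cdot17y=9y.
\]
By \eqref{eq-edge}, no $\xi\le y$ is successful.

\emph{Example (b).} Here $\rho=2$. Let $h=\lceil100A^2K^4\rceil=o(\delta)$, and consider the event
\[
\max_{|k-p|\le h}|U_k-U_p|\le2\sqrt h,\qquad U_{p+2h}-U_{p+h}\ge4\sqrt h+17h/K^2.
\]
The two conditions are independent. The first has probability at least $1/2$ by Kolmogorov's inequality. The second has probability bounded away from zero, since $h/K^2=O(\sqrt h)$.

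We apply \eqref{eq-compare} twice, noting that $N/n=o_P(K^{-2})$. First take $i=p+2h$, so that $D(i)\le16h/K^2$. On the above event, uniformly in $|k-p|\le h$, the right side of \eqref{eq-compare} is at most $-(1+o_P(1))h/K^2$. Next take $i=p$. Uniformly in $|k-p-\delta|\le h$, the right side is at most
\[
O_P(\sqrt\delta)-(\delta-h)/K^2+o_P(\delta/K^2)=-(1+o_P(1))\delta/K^2,
\]
because $K^4=o(\delta)$. So $\hat k$ is not within $h$ of $p$ or of $p+\delta$. The other two change points are at distance at least $\delta/2$ from $\mathcal P$. Hence $\hat k$ is farther than $h$ from every change point.

If $\xi$ is successful, then $s=|\hat k-v_j|\in(h,\delta/4]$ for some $j$. Apply \eqref{eq-leaf} at $k=v_j$ to get $4\xi\sqrt s\ge s/2-2Z\sqrt s$. Since $Z=o_P(K^2)$, it follows that $\xi\ge\sqrt h/8-Z/2>AK^2$.

\emph{Example (c).} Choose $A_1\ge64A$ with $12A_1^{1-q}\le1/4$. Choose $\ell$ with $y:=2^\ell\in[A_1K^\rho,2A_1K^\rho)$, and put $\phi=\phi_\ell$, $h=K^2y$ and $C_1=4\Ex\|\varepsilon_0\|$. Let $Q$ be the set of integers in $(p+h/64,p+h/32]$. For $i\in Q$, let $\Omega_i$ be the event that $\varepsilon_i=y\phi$ and that, for both signs and all $s\ge1$,
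\begin{equation}\label{eq-quiet}
\sum_{k=1}^s\|\varepsilon_{i\pm k}\|\le C_1s,\qquad\sum_{k=1}^s|\langle\varepsilon_{i\pm k},\phi\rangle|\le\frac s{4K^2}.
\end{equation}
The second condition excludes $\varepsilon_{i'}=y\phi$ for any other $i'\in Q$, so these events are disjoint.

For independent, identically distributed $V_k\ge0$, the maximal ergodic inequality states that $\Pr(\sup_ss^{-1}\sum_{k\le s}V_k>t)\le\Ex V_1/t$. We have $\Ex|\langle\varepsilon_0,\phi\rangle|\le3y^{1-q}\le3A_1^{1-q}K^{-2}$. So for each sign, each condition in \eqref{eq-quiet} fails with probability at most $1/4$. By independence $\Pr(\Omega_i)\ge y^{-q}/8$, and
\[
\Pr\Bigl(\bigcup_{i\in Q}\Omega_i\Bigr)\ge cK^2y^{1-q}\ge c(2A_1)^{1-q}.
\]

Work on $\Omega_i$ and let $k\in\mathcal P$. We have $D(i)\le y/4$ and $(i-p)/K^2\le y/32$. By \eqref{eq-D} and \eqref{eq-quiet},
\begin{align*}
U_k-U_i-D(k)+D(i)&\le-\frac{3|k-i|}{4K^2}-\frac y2\ind\{k<i\},\\
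\|E_k-E_i\|&\le C_1|k-i|+y\ind\{k<i\}.
\end{align*}
By \eqref{eq-slack}, $N/\delta=o_P(K^{-2})$, and also $y/n=o(K^{-2})$. So the remainders in \eqref{eq-compare} are at most $o_P(K^{-2})(|k-i|+y\ind\{k<i\})$, uniformly in $i$ and $k$. Hence $\hat k=i$, which is at distance at least $h/64\ge AK^{\rho+2}$ from every change point. Finally $\|X_i-X_{i-1}\|\ge y-C_1>4AK^\rho$, and \eqref{eq-edge} completes the proof.
\end{proof}

\begin{lemma}\label{lem-z}
Let $q<2$, and consider example {\rm(a)} or {\rm(c)}. Let the mean alternate between $0$ and $\phi_1$, with change points $j\delta$ for $1\le j\le\lfloor K\rfloor-1$. For each $A\ge1$, with probability bounded away from zero, no threshold $\xi\le An^{1/q}/\sqrt\delta$ is successful.
\end{lemma}

\begin{proof}
By symmetry of the innovations, $\Pr(\|\varepsilon_i-\varepsilon_{i-1}\|>t)\ge ct^{-q}$ for $t\ge1$. Choose at least $cn$ indices $i\in[2,n]$ that are at least three apart and farther than $\delta/4+1$ from every change point. The corresponding differences $X_i-X_{i-1}=\varepsilon_i-\varepsilon_{i-1}$ are independent. With probability bounded away from zero, one of them has norm greater than $4An^{1/q}$.

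If $\xi$ is successful, then $i-1$ is not recorded. So $i-2$, $i-1$ and $i$ belong to one interval $[l,u]$ at which BINSEG stops, and $u-l\le3\delta$. Now \eqref{eq-leaf} gives $4An^{1/q}<2\xi\sqrt{3\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Suppose that $\Pr(\mathcal B_n)\to1$ for all admissible means. On $\mathcal B_n$ the threshold $\xi_n$ is successful, and if $m\ge1$ then $\hat k$ is recorded and lies within $f_n$ of a change point. Lemma \ref{lem-bad} therefore gives $\xi_n/K^\rho\to\infty$ and $f_n/K^{\rho+2}\to\infty$. If $q\ge2$ then $z_n=o(K^\rho)$, and if $q<2$ then Lemma \ref{lem-z} gives $\xi_n/z_n\to\infty$. This proves \eqref{eq-cond}. Since $\hat k$ must be recorded, Lemma \ref{lem-compare} gives $\xi_n\le3\delta/\sqrt n$ for large $n$. Hence $n^{\rho\omega}=o(n^{1/2-\omega})$, that is, $\omega<\omega^*$.

It remains to exclude $\omega>\omega^*$. Means that satisfy Assumption \ref{a-dist} with exponent $\omega^*$ also satisfy it with exponent $\omega$, and $f_n\le\lceil c_1n^{1-\omega^*}\rceil/4$. So the hypothesis of the theorem would hold with exponent $\omega^*$, which we have just shown to be impossible.
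\end{proof}

\begin{remark}\label{rem-inv}
The moving average in example (a) is not invertible. For $2<q<5/2$ it can be replaced by
\[
\varepsilon_i=w_i+\Psi(w_{i-1})-\Psi(w_{i-2}),\qquad w_i=\eta_i\phi_2,\qquad\Psi=\langle\,\cdot\,,\phi_2\rangle\phi_1.
\]
This process has finite variance. It is invertible, since $\Psi^2=0$ gives $w_i=\varepsilon_i-\Psi(\varepsilon_{i-1})+\Psi(\varepsilon_{i-2})$. Its $\phi_1$ coordinate is example (a) shifted by one step. The $\phi_2$ coordinate of $\bar E_k$ is uniformly $O_P(\sqrt n)$, so on $\mathcal P$ it changes $\|\bar S_k\|$ by $O_P(n/\delta)=o_P(y)$. This is absorbed by $\zeta_k$ in \eqref{eq-ma}, and the lower bound on $\|X_i-X_{i-1}\|$ uses only the $\phi_1$ coordinate. Theorem \ref{thm-lower} thus holds for this process too. As $q\downarrow2$ we have $\omega^*\downarrow1/8$. So for every $\omega>1/8$ there are invertible, finite variance errors for which no threshold sequence is consistent for all admissible means.
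\end{remark}

\end{document}
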